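\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Log}{\mathcal{L}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Ru}{\mathrm{Ru}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\tl}{\widehat{\lambda}}
\newcommand{\tg}{\widehat{\gamma}}
\newcommand{\yc}{\breve{\chi}}
\newcommand{\us}{\underline{\sigma}}
\renewcommand{\phi}{\varphi}

\title{A Short Proof of Weak Completeness\\ for Coalgebraic Dynamic Logics}
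\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansen and Kupke proved weak completeness for the dynamic logic of a
left-quantalic monad and a monotone, diamond-like predicate lifting whose
transpose is a monad morphism, provided that the base logic is one-step complete
and the pointwise operations are positive. We give a short, self-contained proof
of this theorem. We attach a standard model to every finite Boolean subalgebra of
the Lindenbaum algebra, and show by one structural induction that each formula is
evaluated correctly in all sufficiently large subalgebras. Neither the
Fischer--Ladner closure nor maximally consistent sets are needed. If iteration is
defined as a least fixpoint, the same proof works without left distributivity. In
this form it covers dual-free Game Logic, with or without intersection.
\end{abstract}

\section{Introduction}

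Coalgebraic dynamic logic \cite{HKL,HK} treats Propositional Dynamic Logic (PDL)
\cite{FL} and Game Logic (GL) \cite{Parikh} as instances of one construction, in
which actions are Kleisli arrows of a monad. Its completeness theorem in the
presence of iteration is due to Hansen and Kupke \cite[Theorem~3.17]{HK}. Their
proof starts from the Fischer--Ladner closure of a formula. It lifts one-step
completeness to the labelled logic, builds an almost standard structure on the
atoms of the closure, and studies an auxiliary reachability operator. Two
inductions on actions then establish coherence, and an induction on formulas gives
the truth lemma. We know of no later proof of the theorem. The recent many-valued
completeness theorem of Hansen and Poiger \cite{HP} excludes iteration.

We prove the same theorem (Theorem~\ref{thm:main}) without choosing a closure at
all. Every finite Boolean subalgebra $C$ of the Lindenbaum algebra carries a
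standard model, and we ask only what happens when $C$ is large enough. The answer
is that the interpretation of an action lies above its syntactic modality
throughout $C$, and agrees with it at any element prescribed in advance. Each
action construct preserves this property, for a reason that takes a few lines.
Since the prescribed element is arbitrary, the induction follows the grammar,
tests included, and never has to unfold a formula. The models themselves come from
an explicit formula that uses one-step completeness of the base logic only.

Several ingredients are inherited. Defining transitions between atoms by
consistency, and applying the induction principle to a formula that describes a
set of atoms, are ideas of Kozen and Parikh \cite{KP}, carried over to games by
Parikh \cite{Parikh}. Obtaining finite coalgebras from one-step completeness
follows Schr\"oder \cite{Schroeder}. The use of joins for this purpose is from
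\cite{HK}, and the two halves of our invariant correspond to the two coherence
lemmas there. Pratt \cite{Pratt} proved completeness of PDL by way of finite
algebras, and rounding an operator up into a smaller lattice is familiar from
abstract interpretation \cite{CC}. Closest in spirit is the work of Kikot,
Shapirovsky and Zolin \cite{KSZ} on test-free extensions of normal modal logics.
They allow filtration through a larger finite set than the given one, and add
program constructs one layer at a time. Our contribution is the invariant over all
sufficiently large subalgebras, which reduces the argument to a single induction,
together with the direct construction of the models.

Section~\ref{sec:logic} recalls the framework. The completeness proof occupies
Sections~\ref{sec:models} and~\ref{sec:truth} and uses no lemma from \cite{HK} or
\cite{HKL}. Section~\ref{sec:games} treats the instances. There we also point out
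that the monad of Game Logic is not left-quantalic for its intended join, and show
that the proof does not need this hypothesis once iteration is read as a least
fixpoint.

\section{Coalgebraic Dynamic Logic}\label{sec:logic}

The definitions and assumptions in this section are those of \cite{HK}.

\subsection{Coalgebraic modal logic}

Write $\Pow$ and $\Q$ for the covariant and contravariant powerset functors, and
$\N=\Q\Q$ for the neighbourhood monad. A \emph{predicate lifting} for a set
functor $T$ is a natural transformation $\lambda\colon\Q\Rightarrow\Q T$. It is
\emph{monotone} if every $\lambda_X$ preserves inclusions. Its \emph{transpose}
$\tl\colon T\Rightarrow\N$ is given by
$\tl_X(t)=\{U\subseteq X\mid t\in\lambda_X(U)\}$.

A \emph{base logic} $\Log_\Diamond=(\{\Diamond\},\Ax,\emptyset,\Ru)$ has one unary
modality, a set $\Ax$ of rank-1 axioms, no frame conditions, and a set $\Ru$ of
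rules. A rank-1 axiom is a Boolean combination of formulas $\Diamond\pi$ with $\pi$
propositional. The rules include \emph{congruence}, which leads from
$\phi\leftrightarrow\psi$ to $\Diamond\phi\leftrightarrow\Diamond\psi$.

A \emph{one-step formula} over a set $X$ is a Boolean combination of symbols
$\Diamond U$ with $U\subseteq X$. It is evaluated at $t\in TX$ by reading
$\Diamond U$ as $t\in\lambda_X(U)$. A \emph{one-step instance} of an axiom is
obtained by assigning subsets of $X$ to the variables and evaluating each $\pi$ in
$\Pow X$. The base logic is \emph{one-step complete} if, for finite $X$, every set
of one-step formulas that is propositionally consistent with all one-step
instances of $\Ax$ is satisfied by some $t\in TX$.

\subsection{Dynamic syntax and semantics}

Formulas and actions are generated from countable sets $P_0$ of atomic
propositions and $A_0$ of atomic actions, and a signature $\Sigma$:
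\[
\phi ::= p\mid\bot\mid\neg\phi\mid\phi\wedge\phi\mid\dia{\alpha}\phi,
\qquad
\alpha ::= a\mid\alpha;\alpha\mid\us(\alpha_1,\dots,\alpha_n)\mid\alpha^*\mid\phi?
\]
Here $p\in P_0$, $a\in A_0$, and $\us\in\Sigma$ is $n$-ary. For a monad
$\T=(T,\eta,\mu)$, the Kleisli composite of $f,g\colon X\to TX$ is
$f\ast g=\mu_X\circ Tg\circ f$.

\begin{definition}[Left-quantalic, diamond-like]
Suppose that each $TX$ is a complete join-semilattice, with joins of maps
$X\to TX$ taken pointwise. The monad is \emph{left-quantalic} if
\begin{equation}\tag{LD}\label{eq:LD}
f\ast\bigvee_i g_i=\bigvee_i(f\ast g_i)\qquad\text{for all }f,g_i\colon X\to TX.
\end{equation}
A lifting $\lambda$ is \emph{diamond-like} if, for every $U\subseteq X$ and every
family $(t_i)$ in $TX$, we have $\bigvee_i t_i\in\lambda_X(U)$ exactly when some
$t_i$ lies in $\lambda_X(U)$.
\end{definition}

Until the end of Section~\ref{sec:truth} we make three standing assumptions.
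\begin{itemize}
\item[(A1)] $\T$ is left-quantalic.
\item[(A2)] $\lambda$ is monotone and diamond-like, and $\tl$ is a monad morphism.
\item[(A3)] Each $n$-ary $\us\in\Sigma$ comes with natural transformations
$\sigma\colon T^n\Rightarrow T$ and $\chi\colon\N^n\Rightarrow\N$ such that
$\tl\circ\sigma=\chi\circ\tl^n$. The collection of these $\sigma$ is called
$\theta$.
\end{itemize}
For $f\colon X\to TX$, define the \emph{iteration} of $f$ by
\begin{equation}\label{eq:star}
f^{[0]}=\eta_X,\qquad f^{[n+1]}=f\ast f^{[n]},\qquad f^*=\bigvee_{n<\omega}f^{[n]},
\end{equation}
and its \emph{predicate transformer}, a monotone operator on $\Pow X$, by
$m_f(U)=f^{-1}(\lambda_X(U))$.

\begin{definition}[Dynamic semantics]
A \emph{$\theta$-dynamic $\T$-model}, or \emph{standard model}, is determined by a
set $X$, maps $\tg(a)\colon X\to TX$ for $a\in A_0$, and a valuation
$V\colon P_0\to\Pow X$. Truth sets are given by $\sem p=V(p)$, the Boolean clauses,
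and $\sem{\dia\alpha\phi}=m_{\tg(\alpha)}(\sem\phi)$. Complex actions are
interpreted by
\[
\tg(\alpha;\beta)=\tg(\alpha)\ast\tg(\beta),\qquad
\tg(\us(\vec\alpha))=\sigma(\tg(\alpha_1),\dots,\tg(\alpha_n)),\qquad
\tg(\alpha^*)=\tg(\alpha)^*,
\]
with $\sigma$ applied pointwise. Finally, $\tg(\psi?)(x)$ is $\eta_X(x)$ if
$x\in\sem\psi$, and is the empty join otherwise.
\end{definition}

Each $\chi$ is described by a Boolean term. View the four elements $e\in\Q(2)$ as
the unary Boolean operations, with values $e(u)=0,\,u,\,\neg u,\,1$. By naturality
along the characteristic map $X\to2$ of $U$, whether $U\in\chi_X(N_1,\dots,N_n)$ is
a fixed Boolean function of the $4n$ statements $e(U)\in N_i$. Let $\yc$ be a term
for this function, in variables $x_{i,e}$. For operators $h_1,\dots,h_n$ on a
Boolean algebra, let $\yc[h_1,\dots,h_n](u)$ be the value of $\yc$ at
$x_{i,e}=h_i(e(u))$. We use the same notation for formulas.

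\begin{definition}[Positive operations]
The operation $\sigma$ is \emph{positive} if $\yc$ can be written with $\wedge$ and
$\vee$ alone. All $4n$ variables are allowed, including those for $e(u)=\neg u$.
\end{definition}

The following lemma is all that we need to know about complex actions.

\begin{lemma}[Predicate transformers]\label{lem:pt}
Let $f,g,f_i\colon X\to TX$ and $U\subseteq X$.
\begin{enumerate}
\item $m_{\eta_X}(U)=U$, \ $m_{f\ast g}(U)=m_f(m_g(U))$, \ and \
$m_{\bigvee_i f_i}(U)=\bigcup_i m_{f_i}(U)$.
\item $m_{\tg(\psi?)}(U)=\sem\psi\cap U$ in every standard model on $X$.
\item $m_{\sigma(f_1,\dots,f_n)}(U)=\yc[m_{f_1},\dots,m_{f_n}](U)$.
\item $m_{f^*}(U)$ is the least $Z\subseteq X$ with $U\cup m_f(Z)\subseteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $x\in m_f(U)$ iff $U\in\tl_X(f(x))$. The monad morphism $\tl$ preserves
units and Kleisli composition. In $\N$, the unit at $x$ is $\{U\mid x\in U\}$, and
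$U\in(F\ast G)(x)$ iff $\{y\mid U\in G(y)\}\in F(x)$. This gives the first two
equations of item~1, and the third is diamond-likeness. Item~2 follows, because the
empty join lies in no $\lambda_X(U)$. Item~3 is (A3) combined with the definition
of $\yc$.

For item~4, \eqref{eq:LD} gives $f^*=\eta_X\vee(f\ast f^*)$, so $Z=m_{f^*}(U)$
satisfies $Z=U\cup m_f(Z)$ by item~1. Also by item~1,
$m_{f^*}(U)=\bigcup_n m_f^n(U)$. By monotonicity, any $Z$ with
$U\cup m_f(Z)\subseteq Z$ contains every $m_f^n(U)$.
\end{proof}

\subsection{Coalgebraic dynamic logic}

\begin{definition}[Dynamic logic]
The logic $\Log=\Log(\theta,;,{}^*,?)$ over $\Log_\Diamond$ extends classical
propositional logic. For every action $\alpha$ it has the axioms $\Ax$ and the
rules $\Ru$, with $\dia\alpha$ in place of $\Diamond$. In addition it has the axioms
\begin{align*}
\dia{\alpha;\beta}p&\leftrightarrow\dia\alpha\dia\beta p, &
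\dia{\us(\vec\alpha)}p&\leftrightarrow\yc[\dia{\alpha_1},\dots,\dia{\alpha_n}](p),\\
\dia{\psi?}p&\leftrightarrow\psi\wedge p, &
\dia{\alpha^*}p&\leftrightarrow p\vee\dia\alpha\dia{\alpha^*}p,
\end{align*}
and the \emph{induction rule}, which leads from $\dia\alpha\psi\vee\phi\to\psi$ to
$\dia{\alpha^*}\phi\to\psi$. Axioms and rules may be instantiated with arbitrary
formulas, the actions being kept fixed. A formula is \emph{consistent} if its
negation is not derivable.
\end{definition}

\section{Weak Completeness}

Assume that $\Log_\Diamond$ is one-step complete and that the operations in
$\theta$ are positive. We may also assume that $\Log$ is consistent.

Let $B$ be the Boolean algebra of formulas modulo provable equivalence, and write
$[\phi]$ for the class of $\phi$. By congruence, each action defines an operator
$\dia\alpha[\phi]=[\dia\alpha\phi]$ on $B$. The axioms of $\Log$ hold in $B$ as
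equations, and the induction rule says that for all $u,z\in B$,
\begin{equation}\label{eq:ind}
u\vee\dia\alpha z\le z\quad\text{implies}\quad\dia{\alpha^*}u\le z.
\end{equation}

\subsection{Models on finite subalgebras}\label{sec:models}

Let $C$ be a finite Boolean subalgebra of $B$. It need not be closed under any
modality. Let $S$ be its set of atoms. We identify $C$ with $\Pow S$, so that an
element of $C$ is the set of atoms below it. For $b\in B$, put
\[
\up b=\{s\in S\mid s\wedge b\neq0\}\in C.
\]
Since the atoms join to $1$, we have $b\le\up b$, with equality if $b\in C$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\alpha$ be an action and $u,v_1,\dots,v_k\in C$, where $k\ge0$. Then
\[
\lambda_S(u)\subseteq\bigcup_j\lambda_S(v_j)\quad\text{implies}\quad
\dia\alpha u\le\bigvee_j\dia\alpha v_j.
\]
Consequently, $\dia\alpha$ is monotone on $B$.
\end{lemma}

\begin{proof}
No $t\in TS$ satisfies the negation of $\Diamond u\to\bigvee_j\Diamond v_j$. By
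one-step completeness, this implication follows propositionally from one-step
instances of $\Ax$. Evaluate one-step formulas in $B$ by sending each $\Diamond w$
to $\dia\alpha w$. Because $C$ is a Boolean subalgebra, a one-step instance of an
axiom is sent to the class of a substitution instance of its $\alpha$-labelled
version, that is, to $1$. Hence the implication is sent to $1$ as well.

For monotonicity, given $u\le v$ in $B$, take the subalgebra generated by $u$ and
$v$, and use $\lambda_S(u)\subseteq\lambda_S(v)$.
\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
For each $a\in A_0$ there is a map $f\colon S\to TS$ such that
$m_f(u)=\up{\dia a u}$ for all $u\in C$.
\end{lemma}

\begin{proof}
For $s\in S$, put
\[
W_s=\bigcup\{\lambda_S(v)\mid v\in C,\ s\wedge\dia a v=0\},\qquad
f(s)=\bigvee(TS\setminus W_s).
\]
Then
\[
f(s)\notin\lambda_S(u)\iff\lambda_S(u)\subseteq W_s\iff s\wedge\dia a u=0.
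\]
The first equivalence is diamond-likeness. In the second, $\Leftarrow$ holds by the
definition of $W_s$. For $\Rightarrow$, Lemma~\ref{lem:transfer} places $\dia a u$
below a finite join of elements disjoint from $s$.
\end{proof}

\begin{definition}[The model of a subalgebra]
Let $\mathfrak M_C$ be the standard model on $S$ whose atomic actions are the maps
of Lemma~\ref{lem:exist} and whose valuation is $V(p)=\up{[p]}$. We write
$\sem\phi_C\in C$ for its truth sets, and $\alpha_C\colon C\to C$ for the
transformer $m_{\tg(\alpha)}$.
\end{definition}

\subsection{The truth lemma}\label{sec:truth}

We now let $C$ vary. A statement about $C$ holds \emph{eventually} if there is a
finite $F\subseteq B$ such that it holds for all finite subalgebras
$C\supseteq F$. A given $b\in B$ is eventually in $C$. Finitely many statements
that hold eventually also hold together eventually, as we can take the union of
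their sets $F$.

\begin{definition}[Fitting]
We say that $C$ \emph{fits $\alpha$ at $b\in B$} if $b\in C$ and
\[
\dia\alpha u\le\alpha_C(u)\quad\text{for all }u\in C,\quad
\text{with equality for }u=b.
\]
\end{definition}

\begin{lemma}[Truth lemma]\label{lem:truth}
For every formula $\phi$, eventually $\sem\phi_C=[\phi]$. For every action $\alpha$
and every $b\in B$, eventually $C$ fits $\alpha$ at $b$.
\end{lemma}

\begin{proof}
We use simultaneous structural induction on formulas and actions. In each case we
name finitely many conditions on $C$ that imply the claim. Each of them holds
eventually, either by the induction hypothesis or because it asks for a given
element to lie in $C$. The transformers of complex actions are computed by
Lemma~\ref{lem:pt}.

\medskip\noindent\emph{Formulas.}
For $p$, require $[p]\in C$. The Boolean cases hold because $C$ is a subalgebra.
For $\dia\alpha\phi$, require that $\sem\phi_C=[\phi]$ and that $C$ fits $\alpha$
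at $[\phi]$. Then $\sem{\dia\alpha\phi}_C=\alpha_C([\phi])=[\dia\alpha\phi]$.

\medskip\noindent
For actions, fix $b\in B$, always require $b\in C$, and let $u$ range over $C$.

\medskip\noindent\emph{Atomic actions.}
Require $\dia a b\in C$. Then $\dia a u\le\up{\dia a u}=a_C(u)$, with equality for
$u=b$.

\medskip\noindent\emph{Tests.}
Require $\sem\psi_C=[\psi]$. Then $\dia{\psi?}u=[\psi]\wedge u=(\psi?)_C(u)$.

\medskip\noindent\emph{Pointwise operations.}
Require that $C$ fits each $\alpha_i$ at $0$, $b$, $\neg b$ and $1$. Then
$\dia{\alpha_i}e(u)\le(\alpha_i)_C(e(u))$ for all $i$ and $e$, with equality for
$u=b$. Applying the positive term $\yc$ gives
$\dia{\us(\vec\alpha)}u\le(\us(\vec\alpha))_C(u)$, again with equality for $u=b$.

\medskip\noindent\emph{Composition.}
Require that $C$ fits $\beta$ at $b$ and fits $\alpha$ at $\dia\beta b$. Since
$\dia\alpha$ is monotone and $\beta_C(u)\in C$,
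\[
\dia{\alpha;\beta}u=\dia\alpha\dia\beta u\le\dia\alpha\beta_C(u)
\le\alpha_C(\beta_C(u))=(\alpha;\beta)_C(u).
\]
For $u=b$ both inequalities are equalities.

\medskip\noindent\emph{Iteration.}
Require that $C$ fits $\alpha$ at $d=\dia{\alpha^*}b$. The element
$z=(\alpha^*)_C(u)$ lies in $C$, so
\[
u\vee\dia\alpha z\le u\vee\alpha_C(z)\le z.
\]
By \eqref{eq:ind}, $\dia{\alpha^*}u\le z=(\alpha^*)_C(u)$. For the reverse
inequality at $b$, the star axiom gives
\[
b\vee\alpha_C(d)=b\vee\dia\alpha d=d.
\]
Hence $(\alpha^*)_C(b)\le d$ by the minimality in Lemma~\ref{lem:pt}(4).
\end{proof}

\begin{theorem}[Hansen and Kupke]\label{thm:main}
Assume (A1)--(A3). If $\Log_\Diamond$ is one-step complete for $T$ and $\lambda$,
and the operations in $\theta$ are positive, then $\Log(\theta,;,{}^*,?)$ is weakly
complete for $\theta$-dynamic $\T$-models. More precisely, every consistent formula
is satisfied in a finite such model.
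\end{theorem}

\begin{proof}
Let $\phi$ be consistent, so that $[\phi]\ne0$. Finitely generated Boolean algebras
are finite, so Lemma~\ref{lem:truth} provides a finite $C$ with
$\sem\phi_C=[\phi]$. This truth set in $\mathfrak M_C$ is nonempty.
\end{proof}

\subsection{Programs and games}\label{sec:games}

The theorem is now proved, and we turn to its instances. Game Logic uses the monad
$\Mon$ of upward closed families of subsets, with union as join and
$\lambda_X(U)=\{N\in\Mon X\mid U\in N\}$. Here (A2) holds, but \eqref{eq:LD} does
not, contrary to \cite[Example~2.3]{HK}.

\begin{example}\label{ex:games}
On $X=\{0,1,2\}$, let $f(0)=\emptyset$, $f(1)=\{U\mid0\in U\}$ and
$f(2)=\{U\mid0,1\in U\}$. Then $m_f(\{0\})=\{1\}$ and
$m_f(\{1\})=m_f(\emptyset)=\emptyset$, so $m_{f^*}(\{0\})=\{0,1\}$. However,
$2\in m_f(\{0,1\})$. Thus Lemma~\ref{lem:pt}(4) fails, and so does \eqref{eq:LD}.

In fact \eqref{eq:star} is the wrong definition for games. Interpret $a$ by $f$ and
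$p$ by $\{0\}$. Under the usual least fixpoint semantics of GL, the formula
\[
\dia{a^*}p\wedge\neg p\wedge\neg\dia a p\wedge\neg\dia a\dia a\top
\]
holds at $2$, so it is consistent in dual-free GL. Under \eqref{eq:star} it has no
model, because $m_g^n(U)\subseteq m_g^2(Y)$ for all $g\colon Y\to\Mon Y$,
$U\subseteq Y$ and $n\ge2$.
\end{example}

The usual semantics is available for any monad with joins. For ordinals $\kappa$,
put
\[
f^{(\kappa)}=\eta_X\vee\Bigl(f\ast\bigvee_{\iota<\kappa}f^{(\iota)}\Bigr),\qquad
f^\dagger=\bigvee_\kappa f^{(\kappa)}.
\]
The last join is taken over a subset of $(TX)^X$, so it exists.

\begin{proposition}\label{prop:lfp}
Theorem~\ref{thm:main} remains true without \eqref{eq:LD}, its other hypotheses
being kept, if $\alpha^*$ is interpreted by $\tg(\alpha)^\dagger$.
\end{proposition}

\begin{proof}
We used \eqref{eq:LD} and \eqref{eq:star} only to prove Lemma~\ref{lem:pt}(4). By
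Lemma~\ref{lem:pt}(1), the sets $Z_\kappa=m_{f^{(\kappa)}}(U)$ satisfy
$Z_\kappa=U\cup m_f(\bigcup_{\iota<\kappa}Z_\iota)$, and their union is
$m_{f^\dagger}(U)$. They are the ordinal approximants of the monotone map
$Z\mapsto U\cup m_f(Z)$, so this union is its least prefixed point. Hence
Lemma~\ref{lem:pt}(4) holds for $f^\dagger$.
\end{proof}

\begin{corollary}
PDL is weakly complete for $\cup$-dynamic $\Pow$-models. With iteration interpreted
as a least fixpoint, dual-free GL is weakly complete for $\cup$-dynamic
$\Mon$-models, and its extension by intersection is weakly complete for
$\{\cup,\cap\}$-dynamic $\Mon$-models.
\end{corollary}

\begin{proof}
The Kripke diamond on $\Pow$ and the above lifting on $\Mon$ satisfy (A2), and
$\Pow$ satisfies \eqref{eq:LD}. The operations satisfy (A3) with the positive terms
$x_{1,\mathrm{id}}\vee x_{2,\mathrm{id}}$ and
$x_{1,\mathrm{id}}\wedge x_{2,\mathrm{id}}$.

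To check one-step completeness, take a truth assignment to the symbols $\Diamond U$
over a finite set $X$ that satisfies all one-step instances of the axioms. Let $N$
be the family of those $U$ with $\Diamond U$ true. For GL, the axiom
$\Diamond(p\wedge q)\to\Diamond p$ makes $N$ an element of $\Mon X$, and $N$
realises the assignment. For PDL, the axioms $\neg\Diamond\bot$ and
$\Diamond(p\vee q)\leftrightarrow\Diamond p\vee\Diamond q$ ensure that
$\{x\mid\{x\}\in N\}\in\Pow X$ realises it. Now apply Theorem~\ref{thm:main} to
$\Pow$ and Proposition~\ref{prop:lfp} to $\Mon$.
\end{proof}

\section{Conclusion}

The proof separates the roles of the hypotheses. One-step completeness and joins
realise the rounded operators $u\mapsto\up{\dia a u}$ by coalgebras. The monad
structure matters only through Lemma~\ref{lem:pt}. The truth lemma is then a
statement about operators on Boolean algebras.

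Tracing the requirements in that lemma produces, for each formula, a finite set
resembling its Fischer--Ladner closure. The gain is that this set never has to be
defined, shown to be closed, or separately proved finite.

Positivity is used only to preserve the inequality
$\dia\alpha u\le\alpha_C(u)$. The dual operation of Game Logic reverses this
inequality, so the argument does not extend to full GL.

\end{document}
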